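# The cosine measure of a function and the number of poll directions in nonsmooth direct search

Claude

*Autonomous unpublished manuscript*

**Abstract.** At a kink of a function on $\mathbb R^n$, the descent directions can fill an exponentially small part of the sphere. We show that randomized direct search can nevertheless avoid converging to such a point with a number of directions per iteration that does not depend on $n$. We consider opportunistic polling of $m$ independent Gaussian directions, with fixed expansion and contraction factors and a cap on the step size. The objective is approximately convex, which includes convex functions and finite maxima of $\mathcal C^1$ functions. Let $\kappa(f;x)$ be the ratio of the smallest to the largest norm of a subgradient at $x$. At a nonstationary point whose extreme subgradients have equal norms, $\kappa(f;x)^2=1-\operatorname{cm}(f;x)^2$, where $\operatorname{cm}(f;x)$ is the cosine measure of $f$ at $x$. We prove that if $\log m\ge C(\kappa^{-2}\log(2/\kappa))^{\alpha}$, then almost surely no limit point has $\kappa(f;x)\ge\kappa$. One may always take $\alpha=2$, and one may take any $\alpha>1$ when the contraction factor is close enough to $1$. The $\ell_1$ norm in high dimension shows that $\log m$ must be at least of order $\kappa^{-2}$. The results concern limit points and give no convergence rate.

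**Keywords:** Cosine measure · Direct search · Probabilistic descent · Finite-max function · $\ell_1$ norm

## 1 Introduction

A *direct search method* evaluates a function at a few poll points around an incumbent solution. It moves and enlarges its step size when a poll point is better, and reduces the step size otherwise. For smooth functions, the number of random directions that it needs is well understood. Gratton, Royer, Vicente and Zhang [10] proved that $m>\log_2(1-\log\theta/\log\gamma)$ uniformly distributed directions suffice, where $\gamma$ and $\theta$ are the expansion and contraction factors. Huang and Zhang [12] proved that convergence fails when the inequality is reversed. The threshold does not involve the dimension, because half of all directions are descent directions.

For nonsmooth functions, the classical convergence theorems assume that suitable poll directions become dense in the sphere [2, 16]. Hare, Jarry-Bolduc and Planiden [11] introduced the *cosine measure of a function* to quantify what is needed at a given point. They proved that a set of directions contains a descent direction whenever its cosine measure exceeds $\operatorname{cm}(f;x)$, and they computed $\operatorname{cm}(f;x)$ for finite-max functions. Their criterion is expensive to meet. If $\operatorname{cm}(f;x)^2=1-\kappa^2$, a comparison of areas shows that it requires at least $\kappa^{1-n}$ directions.

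Random directions appear to meet the same obstacle. At a kink, the convergence condition of Glasmachers [9] for the (1+1) evolution strategy compares the target success rate with the solid angle of the descent cone. The bound of Palmieri, Rinaldi and Shashaani [15] on the number of points tested to reach accuracy $\varepsilon$ contains the factor $\varepsilon^{1-n}$. Each of these arguments needs the method to find a descent direction *at* the kink.

The main goal of this paper is to show that this is unnecessary. A poll that is large enough in terms of $\kappa$ alone keeps the iterates from converging to the kink. For opportunistic polling of Gaussian directions and approximately convex functions, we obtain the following.

- For all $\gamma>1$ and $\theta\in(0,1)$, a number of directions with $\log m$ of order $\kappa^{-4}\log^2(2/\kappa)$ excludes every limit point with $\kappa(f;x)\ge\kappa$, in every dimension.
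- The exponent $4$ may be replaced by any number greater than $2$ if $\theta$ is close enough to $1$, independently of $\kappa$ and $n$ (Theorem 3.1).
- No choice of $\gamma$ and $\theta$ allows an exponent below $2$ (Theorem 5.1).

The mechanism is as follows. Suppose that a single direction succeeds with probability $e^{-R^2/2}$, with $R$ large. By Gaussian isoperimetry, an accepted step of size $\sigma$ lowers $f$ by at most about $\sigma/R$, but advances along the descent cone by at least about $\kappa R\sigma$. When $\kappa R$ is large, the iterate overtakes the tip of the shrinking sublevel set. A balance of this kind is known from asymptotic calculations for evolution strategies on rotationally symmetric ridges [1, 3]. For a general function, the difficulty is that the method does not control $R$, which can jump between neighbouring step sizes. We use hypercontractivity to show that the steps with large $R$ pay for all the others.

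The remainder of this paper is organized as follows. Section 2 contains definitions and Gaussian inequalities. The algorithm and the convergence theorem are stated in Section 3, and the theorem is proved in Section 4. The lower bound for the $\ell_1$ norm is proved in Section 5. Section 6 lists open questions.

## 2 Preliminaries

The norm $\|\cdot\|$ is Euclidean and $t_+=\max\{t,0\}$. The support function of a compact convex set $A$ is $s_A(y)=\max_{a\in A}a^\top y$. The Clarke subdifferential [6] is denoted by $\partial f$. Throughout, $g$ is a standard Gaussian vector with law $\mathbb G$, and $\varphi$, $\Phi$ are the standard normal density and distribution function.

**Definition 2.1 (Cosine measure of a function [11]).** Let $D^c$ be the set of unit vectors that are not descent directions of $f$ at $x$. If $D^c\neq\emptyset$, then
$$\operatorname{cm}(f;x)=\min_{\|u\|=1}\ \sup_{d\in D^c}u^\top d .$$

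**Definition 2.2.** A locally Lipschitz function $f:\mathbb R^n\to\mathbb R$ is *approximately convex* if, for every $\varepsilon>0$, every point has a neighbourhood on which
$$f(y)\ge f(x)+a^\top(y-x)-\varepsilon\|y-x\|\qquad\text{for all }x,y\text{ and }a\in\partial f(x).\tag{1}$$

These are the lower-$\mathcal C^1$ functions [7]. They include convex functions, weakly convex functions and finite maxima of $\mathcal C^1$ functions.

**Definition 2.3.** The *descent ratio* of $f$ at $x$ is
$$\kappa(f;x)=\frac{\min_{a\in\partial f(x)}\|a\|}{\max_{a\in\partial f(x)}\|a\|},$$
with $\kappa(f;x)=0$ when $0\in\partial f(x)$.

The next proposition rests on the formula of [11, Section 5] for finite-max functions.

**Proposition 2.4.** Let $n\ge2$, let $f$ be approximately convex and let $0\notin\partial f(x)$. Let $\chi$ be the infimum of the ratios $\|a\|/\|a'\|$ over extreme points $a,a'$ of $\partial f(x)$. Then
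$$\chi\sqrt{1-\operatorname{cm}(f;x)^2}\le\kappa(f;x)\le\sqrt{1-\operatorname{cm}(f;x)^2}.$$

*Proof.* The directional derivative of $f$ at $x$ is the support function of $\partial f(x)$. Hence $\operatorname{cl}D^c$ is the union of the hemispheres $\{a^\top d\ge0\}$ over the extreme points $a$. It follows that $\operatorname{cm}(f;x)^2=1-t^2$, where
$$t=\max_{\|u\|=1}\inf_a\frac{-u^\top a}{\|a\|}=\operatorname{dist}\big(0,\operatorname{conv}\{a/\|a\|\}\big).$$
Let $a_*$ be the subgradient of least norm. Taking $u=-a_*/\|a_*\|$ gives $t\ge\kappa(f;x)$. Writing $a_*$ as a convex combination of extreme points gives $\|a_*\|\ge t\inf_a\|a\|$. ∎

For a Borel set $\Omega$ of positive measure, define $R_\Omega(x,\tau)\ge0$ by
$$\mathbb P(x+\tau g\in\Omega)=e^{-R_\Omega(x,\tau)^2/2}.$$
The following facts are standard. Part (iii) is a form of the small-set expansion argument in [14].

**Lemma 2.5.**

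(i) There is an absolute constant $c_0>0$ with the following property. If $G'$ contains the open $t$-neighbourhood of $G$, and $\mathbb G(G')\le e^{-r^2/2}$ with $r\ge1$, then $\mathbb G(G)\le\mathbb G(G')e^{-c_0t(r+t)}$.

(ii) The function $R_\Omega(\cdot,\tau)$ is $(1/\tau)$-Lipschitz.

(iii) If $r>0$, $\varrho\le R_\Omega(x,\sigma\sqrt{1+r^2})$ and $0<t\le\varrho r/\sqrt{1+r^2}$, then
$$\mathbb P\big(R_\Omega(x+\sigma g,r\sigma)\le t\big)\le\exp\Big(-\tfrac12\big(\varrho\sqrt{1+r^2}-rt\big)^2\Big).$$

*Proof.* (i) Write $\mathbb G(G')=\Phi(-s)$. Then $s\ge-1/2$ and $r\le s+2$. The Gaussian isoperimetric inequality [4] gives $\mathbb G(G)\le\Phi(-s-t)$. Now integrate the bound $\varphi(s')/\Phi(-s')\ge c(1+s')$, valid for $s'\ge-1/2$, over $[s,s+t]$.

(ii) By Hölder's inequality, for $q\ge1$,
$$\mathbb P(x+y+\tau g\in\Omega)\le\mathbb P(x+\tau g\in\Omega)^{1-1/q}\,e^{(q-1)\|y\|^2/(2\tau^2)}.$$
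Optimize over $q$.

(iii) Let $F$ be the indicator function of $\{g:x+\sigma\sqrt{1+r^2}\,g\in\Omega\}$. Let $T$ be the Ornstein–Uhlenbeck operator with correlation $(1+r^2)^{-1/2}$. The event in question is $\{TF\ge e^{-t^2/2}\}$. Nelson's theorem [13] states that $\|TF\|_q\le\|F\|_p$ for $q\ge1$ and $p=(q+r^2)/(1+r^2)$. By Markov's inequality, the probability is at most $\exp(q(t^2-\varrho^2/p)/2)$. Take $p=\varrho r/(t\sqrt{1+r^2})$. ∎

## 3 Direct search with a dimension-free number of directions

We study the method of [10] with Gaussian directions. The forcing function $\rho$ is either identically zero, or positive and nondecreasing with $\rho(\sigma)/\sigma\to0$ as $\sigma\to0$.

> **Algorithm 1: Direct search with opportunistic polling**
>
> Given $x_0\in\mathbb R^n$, $0<\sigma_0\le\sigma_{\max}<\infty$, $\gamma>1$, $\theta\in(0,1)$ and $m\in\mathbb N$, do the following for $k=0,1,\dots$
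>
> **1. Poll.** Draw independent standard Gaussian vectors $g_{k,1},\dots,g_{k,m}$. Call $g$ *acceptable* if $f(x_k+\sigma_kg)<f(x_k)-\rho(\sigma_k)$.
>
> **2. Update.** If some direction is acceptable, let $g$ be the first one, and set $x_{k+1}=x_k+\sigma_kg$ and $\sigma_{k+1}=\min\{\gamma\sigma_k,\sigma_{\max}\}$. Otherwise set $x_{k+1}=x_k$ and $\sigma_{k+1}=\theta\sigma_k$.

**Theorem 3.1.** Let $\gamma>1$, $\theta\in(0,1)$ and $\alpha\in(1,2]$. Assume that
$$\alpha=2\qquad\text{or}\qquad(\theta^{-2}-1)^{1-1/\alpha}\le1/40.\tag{2}$$
There is a constant $C=C(\gamma,\theta,\alpha)$ with the following property. Let $f:\mathbb R^n\to\mathbb R$ be approximately convex, let $\kappa\in(0,1]$, and suppose that
$$\log m\ge C\big(\kappa^{-2}\log(2/\kappa)\big)^{\alpha}.\tag{3}$$
Then, almost surely, every limit point $x^*$ of Algorithm 1 satisfies $\kappa(f;x^*)<\kappa$.

By Proposition 2.4, a nonstationary limit point whose extreme subgradients have equal norms must therefore satisfy $\operatorname{cm}(f;x^*)>\sqrt{1-\kappa^2}$.

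**Corollary 3.2.** Let $f$ be convex and $L$-Lipschitz with bounded sublevel sets. Suppose that $f(x)-\min f\ge\mu\operatorname{dist}(x,\arg\min f)$ for all $x$, where $\mu>0$. If (2) and (3) hold with $\kappa=\mu/L$, then $f(x_k)\to\min f$ almost surely.

*Proof.* The iterates are bounded, and every subgradient at a non-minimizer has norm between $\mu$ and $L$. ∎

**Example 3.3.** Let $f=\|\cdot\|_1$ and let $x$ have $\nu<n$ zero entries. Then $\operatorname{cm}(f;x)=\sqrt{\nu/n}$ by [11], and $\kappa(f;x)^2=1-\nu/n$. By Gaussian concentration, a random direction is a descent direction at $x$ with probability at most $e^{-\nu^2/(\pi n)}$. For $\nu=n/2$, a poll of bounded size at $x$ almost never contains one when $n$ is large. Yet a fixed $m$ excludes all such limit points in every dimension.

## 4 Proof of Theorem 3.1

### 4.1 Reduction to a model function

**Lemma 4.1.** Almost surely, if $x^*$ is a limit point with $0\notin\partial f(x^*)$, then $x_k\to x^*$, $\sigma_k\to0$ and $\sigma_k\max_i\|g_{k,i}\|\to0$.

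*Proof.* The nonstationary points are covered by countably many open balls $B$ with the following property. There are an open set $G\neq\emptyset$ and $c>0$ such that $f(x+\sigma g)\le f(x)-c\sigma$ for $x\in B$, $g\in G$ and $\sigma\le\sigma_{\max}$.

If a limit point exists, then $f(x_k)$ is bounded below. If also $\rho>0$, then $\sigma_k\to0$. So, for either kind of forcing function, $\sum_k\sigma_k1_{\{x_k\in B\}}1_{\{g_{k,1}\in G\}}<\infty$. The conditional Borel–Cantelli lemma gives $\sum_k\sigma_k1_{\{x_k\in B\}}<\infty$, and then
$$\sum_k\sigma_k\max_i\|g_{k,i}\|\,1_{\{x_k\in B\}}<\infty .$$
Thus the steps taken from $B$ have finite total length. A sequence with a limit point in $B$ must converge to it, and the other claims follow. ∎

Fix $\bar x$ with $\kappa(f;\bar x)\ge\kappa$ and put $A=\partial f(\bar x)$. Scale $f$ and $\rho$ so that $\max_{a\in A}\|a\|=1$. Since the bound (3) decreases with $\kappa$, we may assume that $\kappa=\|a_*\|$, where $a_*$ is the element of least norm in $A$. Then $a^\top a_*\ge\kappa^2$ for all $a\in A$.

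Let $\varepsilon>0$. We shall decrease it finitely many times, and it may depend on $n$, $A$ and all the constants below. Choose a closed ball $B$ centred at $\bar x$ on which (1) holds with $\varepsilon/2$ and all subgradients lie within $\varepsilon/2$ of $A$. Define
$$h(x)=\max\Big\{f(y)+a^\top(x-y)-\tfrac\varepsilon2\|x-y\|:\ y\in B,\ a\in\partial f(y)\Big\}.$$
Then $h=f$ on $B$. Let $Z$ be the set of $z\in\operatorname{int}B$ for which $\partial f(z)$ is at Hausdorff distance less than $\varepsilon/2$ from $A$. Consider the inequality
$$h(y)\ge h(x)+a^\top(y-x)-\varepsilon\|y-x\|\qquad\text{for all }y\in\mathbb R^n.\tag{4}$$
For every $x$, it holds for *some* $a\in A$. For $x\in Z$, it holds for *every* $a\in A$. In particular,
$$h(x+v)-h(x)\le s_A(v)+\varepsilon\|v\|,\tag{5}$$
and $h$ is $2$-Lipschitz.

The *model algorithm* is Algorithm 1 applied to $h$, without a cap on the step size and with the forcing function $\min\{\rho(\sigma),\varepsilon\sigma\}$.

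**Proposition 4.2.** Assume (2) and (3), and let $\varepsilon$ be small enough. From any initial state, the model algorithm has probability zero of satisfying both $\sigma_k\to0$ and $x_k\to z$ for some $z\in Z$.

This proposition implies Theorem 3.1. The pairs $(z,\partial f(z))$ form a separable metric space, in which each $Z$ defines an open neighbourhood of $(\bar x,A)$. Hence countably many sets $Z$ cover $\{x:\kappa(f;x)\ge\kappa\}$. If Algorithm 1 has a limit point in $Z$, then by Lemma 4.1 it coincides, from some iteration on, with a run of the model algorithm that has both properties. A countable union of null events is null.

It remains to prove Proposition 4.2. From now on, all constants, named or written as $c$ and $C$, depend only on $\gamma$, $\theta$ and $\alpha$. Put
$$\beta=\frac2\alpha-1,\qquad K_0=\max\Big\{\frac4{\sqrt\gamma-1},\ \theta^{-1/2}\Big\},\qquad K=32K_0^2,\qquad q=(1-K^{-2})^{1/4}.$$
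Let $I$ be the least integer with $q^{-I}>K$, and put
$$N^2=C_2\log(2/\kappa),\qquad R_0=C_0(N/\kappa)^\alpha,\qquad S=2^{I+4}R_0 .$$
The large constants $C_0,C_1,C_2$ are chosen in this order in Section 4.5. The constants in the lemmas before that section do not depend on them. By (3), we may assume that $m\ge e^{C_1^2S^2}$.

Define $R(x,\sigma)$ and $R_A$ by
$$p(x,\sigma):=\mathbb P\big(h(x+\sigma g)<h(x)\big)=e^{-R(x,\sigma)^2/2},\qquad\mathbb P\big(s_A(g)<0\big)=e^{-R_A^2/2}.$$
We call $R(x,\sigma)$ the *difficulty* of the poll, and write $\bar R=\max\{R,N\}$. The next lemma says that difficulty is almost monotone in the step size.

**Lemma 4.3.** Let $\varepsilon_0\in(0,1/10]$. For small $\varepsilon$, the following hold for all $x$ and $\tau\ge\sigma>0$:
$$1\le R(x,\sigma)\le R_A+1,\qquad R(x,\tau)^2\ge R(x,\sigma)^2-\varepsilon_0 .$$
In particular, $R(x,\tau)\ge R(x,\sigma)-\varepsilon_0$. Moreover, a direction is acceptable with probability at least $p(x,\sigma)/2$.

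*Proof.* All terms $o(1)$ are uniform as $\varepsilon\to0$. By (4) and (5),
$$e^{-R_A^2/2}-o(1)\le p(x,\sigma)\le\tfrac12+o(1).$$
Suppose that $h(x+\tau g)<h(x)$, and let $a$ satisfy (4) at $y=x+\sigma g$. If $a^\top g\ge\varepsilon\|g\|$, then $h(y)\le h(x+\tau g)$. Otherwise $h(y)\le h(x)+2\varepsilon\sigma\|g\|$. In both cases, (5) shows that
$$g'=g-5\varepsilon\kappa^{-2}(1+\|g\|)a_*$$
satisfies $h(x+\sigma g')<h(x)-\varepsilon\sigma$. The law of $g'$ tends to $\mathbb G$ in total variation. Therefore
$$p(x,\tau)\le\mathbb P\big(h(x+\sigma g)<h(x)-\varepsilon\sigma\big)+o(1).$$
Since $p$ is bounded away from zero, the claims follow. ∎

Suppose first that $R_A\le C_1S$. Then each iteration fails with probability at most $\exp(-me^{-C_1^2S^2/2}/4)$. For large $C_0$, the sequence $\log\sigma_k$ dominates a random walk with positive drift, and Proposition 4.2 holds. **We therefore assume that $R_A>C_1S$**, with $C_1\ge4$. In particular, $A$ has diameter $\Delta>0$.

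### 4.2 Two distances to the kink

We introduce a function $d$ that increases during difficult steps. A smaller function $d_1$ will show that easy polls occur only far from $Z$.

**Lemma 4.4.** There are $b,a_1\in A$ and continuous functions $d\ge d_1\ge0$, vanishing on $Z$, with the following properties. Here $\eta_1=\kappa^2/(8\|a_1\|)\le\kappa/8$.

(i) $\kappa\le\|b\|\le5\kappa/4$, and $a^\top b\ge\kappa^2/2$ for all $a\in A$.

(ii) The functions $d(x)-h(x)+b^\top x$ and $d_1(x)/\eta_1-h(x)+a_1^\top x$ are $2\varepsilon$-Lipschitz.

(iii) If $R(x,\tau)\le S+1$, then $d_1(x)\ge\kappa^2R_A\tau/32$.

(iv) The set $\{d=0\}$ is Lebesgue null. If $d(x)>0$ and $t\ge1$, then
$$\mathbb P\big(d(x+\sigma g)\le e^{-t}d(x)\big)\le C\kappa^{-1}e^{-t/2}.$$

*Proof.* The function $H(y,t)=-\log\mathbb P(s_A(y+g)<t)$ is finite, and it is convex because $\mathbb G$ is log-concave [4]. Let $(\xi,-\lambda)$ be a subgradient at the origin. Since $H$ is nonincreasing in $t$, we have $\lambda\ge0$. Subadditivity of $s_A$ gives $H(y,s_A(y))\le H(0,0)$, so $\xi^\top y\le\lambda s_A(y)$ for all $y$. If $\lambda=0$, then $\xi=0$ and the origin minimizes $H$, which is false. Hence $a_1:=\xi/\lambda$ belongs to $A$. Lemma 2.5(ii) gives $\|\xi\|\le R_A$. Thus
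$$H(y,t)\ge R_A^2/2-\lambda(t-a_1^\top y),\qquad\lambda\le R_A/\|a_1\|.\tag{6}$$

Choose $a',a''\in A$ with $\|a'-a''\|=\Delta$. Put $\eta=\kappa^2/8$ and
$$b=(1-\eta-\eta_1)a_*+\eta\,\frac{a'+a''}2+\eta_1a_1,\qquad v=\eta\,\frac{a'-a''}2 .$$
Then (i) holds and $b\pm v\in A$. For $z\in Z$ and $a\in A$, set
$$[x,z]_a=h(x)-h(z)-a^\top(x-z)+2\varepsilon\|x-z\| .$$
This is affine in $a$, and it is at least $\varepsilon\|x-z\|$ by (4). Define
$$d(x)=\inf_{z\in Z}[x,z]_b,\qquad d_1(x)=\eta_1\inf_{z\in Z}[x,z]_{a_1}.$$
Then $d\ge d_1\ge0$, both functions vanish on $Z$, and (ii) holds.

(iii) Fix $z\in Z$. Put $y=(x-z)/\tau$ and $t=(h(x)-h(z)+\varepsilon\|x-z\|)/\tau$. By (4), the inequality $h(x+\tau g)<h(x)$ implies $s_A(y+g)<t+\varepsilon\|g\|$. For small $\varepsilon$, we have $\mathbb P(\varepsilon\|g\|>1/\lambda)\le e^{-R_A^2/2}$. Since $S+1\le R_A/2$, inequality (6) yields
$$e^{-R_A^2/8}\le p(x,\tau)\le\exp\big(-R_A^2/2+\lambda(t-a_1^\top y)+1\big)+e^{-R_A^2/2}.$$
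Hence $\lambda(t-a_1^\top y)\ge R_A^2/4$, and so $[x,z]_{a_1}\ge R_A\|a_1\|\tau/4$.

(iv) Applying (4) with $b\pm v$ gives, for $z,z'\in Z$,
$$[x,z]_b\ge|v^\top(x-z)|+\varepsilon\|x-z\|,\qquad|v^\top(z-z')|\le\varepsilon\|z-z'\|.$$
Consequently, if $d(x),d(x')<\delta$, then $|v^\top(x-x')|\le2\delta+\varepsilon\|x-x'\|$. For $\varepsilon\le\|v\|/2$, the set $\{d<\delta\}$ therefore meets each line parallel to $v$ in a set of diameter at most $4\delta/\|v\|$. So $\{d=0\}$ is null, and the probability in (iv) is at most $Ce^{-t}d(x)/(\kappa^2\Delta\sigma)$.

On the other hand, (4) and (ii) give, for some $a\in A$,
$$d(x+\sigma g)-d(x)\ge\sigma\big((a-b)^\top g-3\varepsilon\|g\|\big).$$
For small $\varepsilon$, Markov's inequality bounds the same probability by $C\Delta\sigma/d(x)$. Take the geometric mean of the two bounds. ∎

### 4.3 One successful step

We now observe the model algorithm only at its successful iterations, of which there are almost surely infinitely many. A *state* $(x,\sigma)$ consists of the incumbent and the step size at such an iteration. Given the past and the state, the accepted direction $g$ is Gaussian conditioned on being acceptable. This is where opportunistic polling is used.

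We write $\mathbb P_*$ for this conditional probability and $\|\cdot\|_{L^p}$ for the corresponding norms. We put $y=x+\sigma g$ and $R=R(x,\sigma)$. By Lemma 4.3, the law of $g$ is at most twice the Gaussian law conditioned on
$$E=\{g:h(x+\sigma g)<h(x)\}.$$
An event is called *rare* if its $\mathbb P_*$-probability is at most $Ce^{-cN^2}$. By Lemma 4.4(iv), we may assume that $d(x)>0$, since this holds almost surely after the first success.

**Lemma 4.5.** Outside a rare event,
$$\begin{aligned}
d(y)-d(x)&\ge-CN^2\sigma/\bar R,\\
d(y)-d(x)&\ge c\kappa^2R_0\sigma&&\text{if }R\ge R_0,\\
d_1(y)-d_1(x)&\ge-\kappa^2S\sigma&&\text{if }R\le S+1 .
\end{aligned}$$
Moreover,
$$\|(d(x)-d(y))_+\|_{L^4}\le C\sigma,\qquad\|(\log(d(x)/d(y)))_+\|_{L^4}\le C\kappa^{-2}.$$
If $R\le S+1$, then also $\|(d_1(x)-d_1(y))_+\|_{L^4}\le CS\sigma$.

*Proof.* Let $X=(h(x)-h(y))/\sigma$. By Lemma 4.4(ii),
$$\frac{d(x)-d(y)}\sigma\le X+b^\top g+2\varepsilon\|g\|,\qquad\frac{d_1(x)-d_1(y)}{\eta_1\sigma}\le X+a_1^\top g+2\varepsilon\|g\|.\tag{7}$$
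The $t/2$-neighbourhood of $\{X>t\}$ lies in $E$. Hence Lemma 2.5(i) gives
$$\mathbb P_*(X>t)\le2e^{-ct(R+t)}.\tag{8}$$

Put $u=b/\|b\|$. Then $a^\top u\ge2\kappa/5$ on $A$, and (5) gives
$$g-tu+e\in E\qquad\text{whenever }g\in E,\ t\ge0,\ \|e\|\le\kappa t/4.\tag{9}$$
In particular, $E$ meets each line parallel to $u$ in a half-line directed along $-u$. This proves the first of the following bounds, and the second follows from $\mathbb G(E)=e^{-R^2/2}$:
$$\mathbb P_*(u^\top g>t)\le2e^{-t^2/2},\qquad\mathbb P_*\big(a_1^\top g>\|a_1\|(R+t)\big)\le2e^{-t^2/2}.\tag{10}$$

Next, we show that for a small absolute constant $c_1$,
$$\mathbb P_*\big(b^\top g>-c_1\kappa^2R\big)\le Ce^{-c\kappa^2R^2}.\tag{11}$$
We may assume that $R\ge2$. Put $t=c_1\kappa R$ and $G=E\cap\{u^\top g>-t\}$, and let $G'$ be the $\kappa t/4$-neighbourhood of $G$. By (9), we have $G'-tu\subseteq E$. Since $u^\top g>-2t$ on $G'$,
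$$\mathbb G(E)\ge\int_{G'}e^{tu^\top g-t^2/2}\,d\mathbb G\ge e^{-3t^2}\,\mathbb G(G').$$
Thus $\mathbb G(G')\le e^{-R^2/4}$, and Lemma 2.5(i) gives
$$\mathbb G(G)\le\mathbb G(E)\exp\big(3c_1^2\kappa^2R^2-c_0c_1\kappa^2R^2/6\big).$$
This proves (11), because $\|b\|\ge\kappa$.

Since $R\le R_A+1$, we may decrease $\varepsilon$ so that $2\varepsilon\|g\|$ has $L^4$ norm at most $1$ and exceeds $c_1\kappa^2/2$ with probability at most $e^{-R^2-N^2}$. Outside a rare event, we then have
$$X\le N^2/\bar R,\qquad b^\top g\le\kappa N,\qquad2\varepsilon\|g\|\le\kappa N,\qquad a_1^\top g\le\|a_1\|(R+N).$$
If $R\ge4N/(c_1\kappa)$, we also have $b^\top g\le-c_1\kappa^2R$, and (7) gives $d(y)-d(x)\ge c_1\kappa^2R\sigma/2$. For smaller $R$, we have $\kappa N\le CN^2/\bar R$. The three pointwise bounds now follow from (7), provided that $C_0\ge4/c_1$.

The two linear moment bounds follow from (7), (8) and (10). For the logarithmic one, Lemma 4.4(iv) and $\mathbb G(E)=e^{-R^2/2}$ give
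$$\|(\log(d(x)/d(y)))_+\|_{L^8}\le C\big(R^2+\log(2/\kappa)\big).$$
By (7), (8) and (11), this variable is nonzero with probability at most $Ce^{-c\kappa^2R^2}$. Apply Hölder's inequality and maximize over $R$. ∎

The next lemma shows that difficulty cannot disappear quickly. Define
$$\delta(x,\tau)=\big(1-R(x,\tau)/S\big)_+,\qquad\Gamma(x)=\sup_{\tau\in2^{\mathbb Z}}\sqrt\tau\,\delta(x,\tau).$$
The quantity $\Gamma(x)$ is finite by Lemma 4.4(iii). For $0\le i\le I$, define
$$\ell_i(x)=\inf\{\tau>0:R(x,\tau)\ge2^{-i-1}S\}.$$
If $R<R_0$, then $\ell_i(x)>\sigma$ by Lemma 4.3, and the infimum is attained by continuity.

**Lemma 4.6.**

(i) Let $J=(\Gamma(y)-\Gamma(x))_+/\sqrt\sigma$. Then $\mathbb P_*(J>j+1)\le Ce^{-j^2S^2/4}$ for $j\ge2$.

(ii) Outside a rare event, $\bar R(y,\tau)\ge\min\{1,\tau/\sigma\}\,\bar R(x,\sigma)/20$ for all $\tau>0$.

(iii) If $R<R_0$, then outside a rare event $\ell_{i+1}(y)^2\le\ell_i(x)^2-\sigma^2$ for $0\le i<I$.

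*Proof.* Let $\Omega=\{h<h(x)\}$. Since $h(y)<h(x)$, we have $R(y,\cdot)\ge R_\Omega(y,\cdot)$.

(i) Grid points $\tau<\sigma$ contribute at most $\sqrt\sigma$ to $\Gamma(y)$. For a grid point $\tau=r\sigma$ with $r\ge1$, we claim that
$$\delta(y,\tau)\le\delta(x,\tau)+(j+1)/\sqrt r\tag{12}$$
except with probability $2e^{-j^2rS^2/4}$. Summing over the grid then proves (i).

Lemma 2.5(ii) gives $R(y,\tau)\ge R(x,\tau)-\|g\|/r$. Since $R\le R_A+1$, the Gaussian tail of $\|g\|$ proves the claim for $r\ge r_0$, where $r_0$ depends only on $n$ and $R_A$. Take $\varepsilon_0\le r_0^{-1/2}$ in Lemma 4.3.

For $r<r_0$, put $M=\max\{S,R\}$ and $\varrho=\min\{M,R(x,\sigma\sqrt{1+r^2})\}$. Apply Lemma 2.5(iii) with $t=\varrho-jM/\sqrt r$; there is nothing to prove if $t\le0$. We obtain $R(y,\tau)>\varrho-jM/\sqrt r$, except with probability $2e^{R^2/2-j^2rM^2/2}$. If $M=S$, then $\varrho\ge\min\{S,R(x,\tau)\}-\varepsilon_0$. If $M>S$, then $\varrho\ge M-\varepsilon_0$. In both cases (12) follows.

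(ii) Let $r$ be a power of $2$ in $[N/R,1]$, and put $\varrho=R(x,\sigma\sqrt{1+r^2})\ge0.9R$. For $t=\varrho r/(4\sqrt{1+r^2})$, we have
$$\big(\varrho\sqrt{1+r^2}-rt\big)^2\ge\varrho^2(1+r^2/2).$$
By Lemmas 2.5(iii) and 4.3,
$$\mathbb P_*\big(R(y,r\sigma)\le\varrho r/6\big)\le Ce^{-r^2\varrho^2/4}.$$
The union of these events is rare.

Given $\tau$, put $r^*=\min\{1,\tau/\sigma\}$. If $r^*R\ge2N$, use the largest power $r\le r^*$ and Lemma 4.3 to get $R(y,\tau)\ge r^*R/20$. Otherwise, use $\bar R(y,\tau)\ge N$.

(iii) Put $L=2^{-i-1}S\ge16R_0$ and $\tau^2=\ell_i(x)^2-\sigma^2$. For an unconditioned Gaussian vector $g$,
$$\mathbb E\,e^{-R_\Omega(x+\sigma g,\tau)^2/2}=p(x,\ell_i(x))\le e^{-L^2/2}.$$
Markov's inequality gives $\mathbb P_*(R(y,\tau)<L/2)\le2e^{R_0^2/2-3L^2/8}$. ∎

### 4.4 Paying for the easy steps

Let $(y,\sigma^+)$ be the next state. A superscript $+$ denotes the value of a quantity at that state.

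A poll at $y$ with difficulty less than $S+1$ fails with probability at most $e^{-N^2}$. Since the first success ends the polling at $y$, it is rare that any such poll fails. Outside this event, one of the following occurs:

- *growth:* no poll at $y$ fails, and $\sigma^+=\gamma\sigma$;
- *backtracking:* some poll at $y$ fails, and $R(y,\sigma^+/\theta)\ge S+1$.

Let the *good event* be the complement of all the rare events so far, including $\{J>3\}$. Put $\Xi=\Gamma(x)-K_0\sqrt\sigma$. On the good event,
$$\Xi^+\le\Xi-\sqrt\sigma\ \text{ after growth},\qquad\Xi^+\le0\ \text{ after backtracking}.\tag{13}$$
The first bound uses $K_0(\sqrt\gamma-1)\ge4$. The second holds because backtracking gives $\Gamma(y)\le\sqrt{\sigma^+/\theta}$.

We distinguish three types of states, and give each a weight $w\ge\sigma$.

| Type | Condition | Weight $w$ |
|---|---|---|
| lagging | $\Xi>K_0\sqrt\sigma$ | $\Xi\sqrt\sigma$ |
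| easy | $\Xi\le K_0\sqrt\sigma$ and $R<R_0$ | $\sigma$ |
| hard | $\Xi\le K_0\sqrt\sigma$ and $R\ge R_0$ | $\sigma$ |

By (13), on the good event a lagging state can only follow a lagging state, and only through growth.

**Lemma 4.7.** There are nonnegative functions $\Psi_0$ and $\Psi_\beta$ of the state, vanishing at hard states, with the following properties. Here $\Psi$ denotes either of them.

(i) At easy and lagging states, $R\le S+1$, $d_1>0$ and $\Psi\le Cd_1/(\kappa^2R_A)$.

(ii) At a hard state, $\Psi_\beta^+\le C\sigma R_0^{-\beta}$ on the good event.

(iii) At easy and lagging states, on the good event,
$$\Psi_0^+\le\Psi_0-w,\qquad\Psi_\beta^+\le\Psi_\beta-w\bar R^{-\beta}.$$

(iv) At every state, $\Psi^+-\Psi\le C(1+J)^2w$.

*Proof.* *Easy states.* Here $\Gamma(x)\le2K_0\sqrt\sigma$. A grid point $\tau\in[K\sigma/2,K\sigma]$ therefore has $R(x,\tau)\ge S/2$. Thus $\sigma<\ell_i(x)\le K\sigma$ for all $i$. Put
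$$\ell(x)=\min_{0\le i\le I}q^{-i}\ell_i(x)\in(\sigma,K\sigma].$$
The minimum is attained at some $i<I$, since $q^{-I}>K$. On the good event, Lemma 4.6(iii) gives $\ell_{i+1}(y)\le q^2\ell_i(x)$, and hence $\ell(y)\le q\ell(x)$. Define
$$\Psi_0=\ell(x)/(1-q).$$
The next state is easy or hard, so $\Psi_0^+\le\Psi_0-\sigma$. If $\beta=0$, this is the only function needed.

Suppose that $\beta>0$. Call an easy state *tight* if $\ell_0(x)\le\sigma/\theta$. An easy state reached by backtracking is tight. Choose $s$ with $20\gamma^{1-s}\le1/2$, and define
$$\Psi_\beta=\begin{cases}2\sigma\bar R^{-\beta}&\text{at tight states},\\ 80\gamma\,(\ell(x)/\sigma)^s\,\sigma\bar R^{-\beta}&\text{at the other easy states}.\end{cases}$$
Write $r=\sigma^+/\sigma\le\gamma$. On the good event, Lemma 4.6(ii) gives, at any state,
$$\sigma^+(\bar R^+)^{-\beta}\le20\max\{r,r^{1-\beta}\}\,\sigma\bar R^{-\beta}.\tag{14}$$
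We check that $\Psi_\beta^+\le\Psi_\beta/2$, which gives (iii). We may assume that the next state is easy.

- Suppose that the current state is tight. Then $\sigma^+<\ell_1(y)\le\sigma\sqrt{\theta^{-2}-1}<\sigma$. So backtracking occurs and the next state is tight. By (14) and (2), the ratio is at most $20(\theta^{-2}-1)^{(1-\beta)/2}\le1/2$.
- Suppose that only the next state is tight. The ratio is at most $40\gamma/(80\gamma)=1/2$.
- Suppose that neither state is tight. Then $\sigma^+=\gamma\sigma$ and $\ell(y)\le\ell(x)$. The ratio is at most $20\gamma^{1-s}\le1/2$.

At every easy state, $\Psi_0\le C\sigma$ and $\Psi_\beta\le C\sigma\bar R^{-\beta}$. Together with (14), this proves (ii).

*Lagging states.* Define $\Psi_0=\Psi_\beta=C'\Xi^2$, with $C'\ge1$ large. Consider the good event. If the next state is lagging, then $0<\Xi^+\le\Xi-\sqrt\sigma$, so $\Psi$ decreases by at least $\Xi\sqrt\sigma$. Otherwise $\Psi^+\le C\sigma\le(C'-1)\Xi^2$, with the same conclusion. This proves (iii).

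At a lagging state, some $\tau>\sigma$ has $R(x,\tau)<S$, so $R\le S+1$. Lemma 4.4(iii) bounds both $\sigma$ and $\Gamma(x)^2$ by $32d_1/(\kappa^2R_A)$ at every easy or lagging state. This proves (i).

Finally, (iv) follows from $\sigma^+\le\gamma\sigma$ and $\Xi^+\le\Xi+(K_0+J)\sqrt\sigma$. ∎

### 4.5 Proof of Proposition 4.2

Define
$$V_1=d_1-2\kappa^2S\,\Psi_0,\qquad V_2=d-C''N^2\Psi_\beta,\qquad V=\max\{V_1,V_2\},$$
where $C''$ exceeds by $1$ the constant in the first inequality of Lemma 4.5. We write $\operatorname{poly}$ for any positive quantity bounded by $(2N/\kappa)^C$, with $C$ independent of $C_2$.

*Progress on the good event.* At a hard state, $V=V_2=d$. Lemmas 4.5 and 4.7(ii) give
$$V^+\ge V+\sigma\big(c\kappa^2R_0-CN^2R_0^{-\beta}\big).$$
Since $R_0^{1+\beta}=C_0^{1+\beta}N^2/\kappa^2$, we can choose $C_0$ so that the bracket is at least $c\kappa^2R_0/2$.

At easy and lagging states, Lemmas 4.5 and 4.7(iii) give
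$$V_1^+\ge V_1+\kappa^2Sw,\qquad V_2^+\ge V_2+N^2w\bar R^{-\beta}.$$
Therefore, at every state,
$$V^+\ge V+w/\operatorname{poly}\qquad\text{on the good event}.\tag{15}$$

*Comparison with $d$.* By Lemma 4.7(i) and $R_A>C_1S$, we can choose $C_1$ so that $V_1\ge d_1/2$. The same lemma then gives
$$0<V\le d=V_2+C''N^2\Psi_\beta\le\operatorname{poly}\cdot V.\tag{16}$$

*The possible loss.* Let $U=(\log(V/V^+))_+$ and $\omega=\min\{1,w/V\}$. By (16) and Lemma 4.5,
$$\|U\|_{L^4}\le\operatorname{poly}.$$
Lemmas 4.5, 4.6(i) and 4.7(iv) give
$$\|(V-V^+)_+\|_{L^4}\le\operatorname{poly}\cdot w .$$
Here only $V_2$ needs to be considered at a hard state, since $V=V_2$ there.

If $V^+\ge V/2$, then $U\le2(V-V^+)_+/V$. The complementary event has probability at most $(\operatorname{poly}\cdot w/V)^4$. Hölder's inequality now yields
$$\|U\|_{L^2}\le\operatorname{poly}\cdot\omega.\tag{17}$$

*Conclusion.* The good event fails with probability $\pi_0\le Ce^{-cN^2}$. By (15), (17) and the Cauchy–Schwarz inequality,
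$$\mathbb E_*\min\{1,\log(V^+/V)\}\ge\omega\Big(\frac{1-\pi_0}{\operatorname{poly}}-\operatorname{poly}\cdot\sqrt{\pi_0}\Big).$$
As $N^2=C_2\log(2/\kappa)$, a large $C_2$ makes the right-hand side nonnegative for all $\kappa\in(0,1]$.

Put $W=-\log V$. When $W\ge1$,
$$\max\{W^+,0\}\le W-\min\{1,\log(V^+/V)\}.$$
So $\max\{W,0\}$, started at any state and stopped when $W<1$, is a nonnegative supermartingale. It follows that $W\to\infty$ has probability zero. Since $V\le d$, almost surely $d(x_k)$ does not tend to $0$. But $d$ is continuous and vanishes on $Z$, so $x_k$ does not converge to a point of $Z$.

This proves Proposition 4.2 and Theorem 3.1. ∎

## 5 A lower bound from the $\ell_1$ norm

Premature convergence on steep ridges is a known phenomenon for evolution strategies [1, 9]. We now quantify it for Algorithm 1, to show that the exponent in Theorem 3.1 cannot be taken below $\alpha=1$. The notation of Section 4 is no longer in force.

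**Theorem 5.1.** Let $\gamma>1$ and $\theta\in(0,1)$. There is $c=c(\gamma,\theta)>0$ with the following property. Suppose that $\log(2m)\le c\kappa^{-2}$, and that $n$ is large enough in terms of $m,\kappa,\gamma,\theta$. Apply Algorithm 1 to $f=\|\cdot\|_1$ from any $x_0\neq0$. Then, with positive probability, the iterates converge to a point $x^*$ with $\kappa(f;x^*)\ge\kappa$, that is, with $\operatorname{cm}(f;x^*)\le\sqrt{1-\kappa^2}$.

*Proof.* Put $\nu=n-\lceil\kappa^2n\rceil$ and $\lambda^2=(n-\nu)/\nu$. For small $c$ and large $n$, we have $\lambda^2\le4\kappa^2\le1$. Write $x=(y,z)\in\mathbb R^\nu\times\mathbb R^{n-\nu}$. Choose $\bar x=(0,\bar z)$ with $\bar z>0$ componentwise and $f(\bar x)<f(x_0)$. Near $\bar x$, the function $f$ agrees with
$$h(y,z)=\|y\|_1+\sum_iz_i .$$
We first run the algorithm on $h$.

For one direction, with components $g'$ in $\mathbb R^\nu$, set
$$X=\frac{\|y+\sigma g'\|_1-\|y\|_1+\rho(\sigma)}{\sigma\sqrt\nu}.$$
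The direction is acceptable exactly when $X+\lambda\xi<0$, where $\xi$ is an independent standard normal variable. By convexity, $\mu=\mathbb EX\ge0$.

Up to a constant, $\sqrt\nu X$ is a sum of $\nu$ independent variables of the form $|t+g_i|$. Their third central moments are bounded, and their variances lie in $[v_0^2,1]$ for an absolute constant $v_0>0$. Put $v^2=\operatorname{Var}X$. The Kolmogorov and Wasserstein distances from $X$ to the normal law with mean $\mu$ and variance $v^2$ are $O(\nu^{-1/2})$, uniformly in $y$ and $\sigma$ [5].

The function $t\mapsto\Phi(-t/\lambda)$ is bounded and monotone, and $t\mapsto t\Phi(-t/\lambda)$ is $2$-Lipschitz. Put $w^2=v^2+\lambda^2$ and $s=\mu/w$. Up to errors $O(\nu^{-1/2})$, the acceptance probability is $\Phi(-s)$, and
$$\mathbb E[X;\text{acceptable}]=\mu\Phi(-s)-\frac{v^2}w\varphi(s)\le\frac{\Phi(-s)}w\Big(\lambda^2s-\frac{v^2}{s+2}\Big).$$
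The inequality is the Mills ratio bound $\varphi(s)/\Phi(-s)\ge s+1/(s+2)$.

Let $V=\|y\|_1/\sqrt\nu+a\sigma$, with $a>0$ to be chosen, and let $Q=1-(1-\Phi(-s))^m$. Summing over the position of the first acceptable direction gives, for one iteration,
$$\frac{\mathbb EV^+-V}\sigma\le Q\Big[\frac1w\Big(\lambda^2s-\frac{v^2}{s+2}\Big)+a\gamma\Big]-a(1-\theta)+O(\nu^{-1/2}).\tag{18}$$
The last term may depend on $m$ and $\gamma$.

Take $S=C\sqrt{\log(2m)}$ and $a=v_0^2/(4\gamma(S+2))$. Choose $C=C(\gamma,\theta)$ so large that $me^{-S^2/2}\le a(1-\theta)/2$. Then choose $c$ so small that $\lambda^2S(S+2)\le v_0^2/2$.

If $s\le S$, the square bracket in (18) is nonpositive. If $s>S$, the first term of (18) is at most $m\Phi(-s)(s+1)\le me^{-S^2/2}$. Hence, for large $\nu$,
$$\mathbb EV^+\le V-a(1-\theta)\sigma/4 .$$
It follows that
$$\mathbb E\sum_k\sigma_k\le\frac{4V_0}{a(1-\theta)},$$
where $V_0$ is the initial value of $V$.

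Suppose that the initial point is close enough to $\bar x$ and the initial step size is small enough. Then, with probability at least $1/2$, all poll points stay in a closed ball around $\bar x$ on which $z>0$, and the iterates converge. On this event the runs on $h$ and on $f$ coincide. The limit has at least $\kappa^2n$ nonzero entries, so $\kappa(f;x^*)\ge\kappa$.

Finally, such an initial state is reached from $x_0$ with positive probability. By convexity, each iteration fails with probability at least $2^{-m}$, so the step size can first become arbitrarily small. The first direction of the next poll then lands in any given neighbourhood of $\bar x$ with positive probability, and it is acceptable. ∎

## 6 Conclusion

For opportunistic Gaussian polling on approximately convex functions, the number of directions needed to exclude a nonstationary limit point is bounded in terms of its descent ratio, independently of the dimension. When the extreme subgradients have equal norms, this ratio is determined by the cosine measure of the function. For $\theta$ close to $1$, the bounds of Theorems 3.1 and 5.1 on $\log m$ are arbitrarily close powers of $1/(1-\operatorname{cm}(f;x)^2)$.

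Several questions remain.

- For a fixed contraction factor such as $\theta=1/2$, the exponent of $1/\kappa$ is only shown to lie between $2$ and $4$.
- When the extreme subgradients have very different norms, we do not know whether a bound in terms of the cosine measure alone holds.
- The proof gives no bound on the total number of function evaluations.
- Complete polling, which accepts the best poll point, is not covered. Nor are other direction distributions or the other variants surveyed in [8].
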